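# Three-dimensional bodies with zero wave resistance in the Neumann–Kelvin theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Krein, Michell's wave resistance is positive for every ship of finite length. We prove that this obstruction disappears when the condition on the hull is imposed exactly, as in the Neumann–Kelvin problem. For every speed and every volume, we construct a bounded submerged body with zero wave resistance in deep water. Any given cargo can be enclosed in such a body. We characterize the frontal sections for which this is possible by the sign of a quadratic form. Wide sections always qualify, whereas a body whose beam is less than twice its depth of submergence makes waves at every speed.

## 1. Introduction

A body moving steadily near the surface of deep water normally leaves waves behind it, and so experiences a wave resistance. How small can this force be for a given speed and a given volume? The question has mostly been studied in Michell's thin-ship theory [15], where both the free-surface condition and the condition on the hull are linearized (see [4, 11, 13]). In that theory, Krein proved that the resistance of a hull of finite length is never zero. There are many wave-free thickness distributions, but they change sign, and a waveless ship of positive thickness must be infinitely long (see [11, Chapter 6] and [4, Section 3.4]). Dambrine, Pierre and Rousseaux [4] obtained a unique optimal hull by adding a viscous term, and they observed that it degenerates as this term is removed.

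Waveless bodies are known in other settings. In two dimensions there is only one wave to cancel. Examples are due to Tuck and Tulin [19] and to Dambrine, Noviani and Pierre [3]; see also [18], and [17] for negative results at low speed. Chen and Sharma [2] cancelled the waves of a supercritical ship in a shallow-water model, by analogy with Busemann's biplane. Keeler, Binder and Blyth [10] found wave-free forcing terms for the Kadomtsev–Petviashvili equation. In three-dimensional deep water a continuum of waves must be cancelled at once, and to our knowledge no bounded rigid body of positive volume was known to achieve this.

In this paper we keep the linear free-surface condition, but we require the flow to be exactly tangent to the hull. This is the Neumann–Kelvin problem [1, 12]. We prove that the least wave resistance for a given speed and volume is then zero, and that it is attained. More precisely, if the frontal projection of the body must lie in a given simply connected region, there are only two cases. Either every body makes waves, or there are waveless bodies of every volume, and waveless bodies around every cargo. An energy inequality decides between the two.

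Our bodies are long ducts with open ends. A straight pipe hides its contents from the outer flow, except for one number, the extra drop of potential or *blockage* which they cause. A corrugated pipe near the free surface can have a negative blockage without making waves, and this pays for the volume of the body. The hull is then obtained as a closed stream surface. This last step is Rankine's method, used for ships by Inui [9] and for waveless cylinders in [3]. Our other borrowed ideas are Krein's wave-free operator and his analytic continuation in the wave number. The proof that narrow bodies make waves is inspired by the uniqueness theorem of Simon and Ursell [16].

Section 2 describes the model. In Section 3 we state the main theorem, prove that the energy inequality is necessary, and test it on wide and on narrow sections. Its sufficiency is proved in Sections 4 and 5, where we first build an infinite duct and then give it a finite length.

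## 2. Formulation of the optimization problem

The fluid is ideal and infinitely deep, with density $\rho$, and $g$ denotes gravity. The body moves with speed $U$, and $v=g/U^2$ is the Kelvin wave number. We use coordinates attached to the body, with the $z$-axis pointing downward and the incoming stream directed along $\mathbf e=(1,0,0)$. We write $X=(x,p)$, $p=(y,z)$, $\nabla'=(\partial_y,\partial_z)$, and
$$\Pi=\{p: z>0\},\qquad \mathbb H=\mathbb R\times\Pi,\qquad F=\partial\mathbb H .$$

A *body* is a compact set $B\subset\mathbb H$, the closure of a nonempty open set of class $C^2$, such that $W=\mathbb H\setminus B$ is connected. Its outer normal is $n$. The velocity potential is $U(x+\varphi)$, where $\varphi\in C^1(\overline W)$ is single-valued, so that there is no circulation. The equations are
$$\Delta\varphi=0\ \text{ in }W,\qquad \partial_n(x+\varphi)=0\ \text{ on }\partial B,\tag{2.1}$$
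$$\varphi_{xx}-v\varphi_z=0\ \text{ on }F.\tag{2.2}$$

We need some notation for the radiation condition. If $\sigma$ is a distribution with compact support in $\mathbb H$, let $\mathcal D\sigma$ be its Newtonian potential (with kernel $-1/(4\pi|X|)$) minus that of its mirror image in $F$. Thus $\Delta\mathcal D\sigma=\sigma$ in $\mathbb H$, and $\mathcal D\sigma$ is odd in $z$. For a function $a$ of $k\in\mathbb R^2$, let
$$\mathcal Ea(X)=\frac1{4\pi^2}\int_{\mathbb R^2}a(k)\,e^{-|k|z+i(k_1x+k_2y)}\,dk .$$
Choose a smooth $\chi$ which vanishes near $B$ and such that $1-\chi$ has compact support in $\mathbb H$. We set
$$\sigma=\Delta(\chi\varphi),\qquad \hat\sigma(\zeta)=\int\sigma e^{-i\zeta\cdot X}dX\quad(\zeta\in\mathbb C^3),\qquad S(k)=\hat\sigma(k,-i|k|).$$
The absence of waves upstream is expressed by Rayleigh's vanishing friction:
$$\chi\varphi=\mathcal D\sigma-\lim_{\mu\downarrow0}\mathcal E\Big[\frac{vS}{v|k|-k_1^2+i\mu k_1}\Big].\tag{2.3}$$
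A solution of (2.1)–(2.3) is called a *flow past $B$*. Its wave resistance is given by Havelock's formula [6]:
$$R=\frac{\rho gv}{2\pi}\int_{-\pi/2}^{\pi/2}|S(k(\theta))|^2\sec^3\theta\,d\theta,\qquad k(\theta)=v\sec^2\theta\,(\cos\theta,\sin\theta).\tag{2.4}$$
Neither (2.3) nor (2.4) depends on $\chi$. Michell's integral for a hull $y=\pm f(x,z)$ is obtained by replacing $\sigma$ with the density $2\partial_xf$ on the plane $y=0$.

Since $S(-k)=\overline{S(k)}$, we have $R=0$ if and only if $S$ vanishes on the curve
$$\mathcal K=\{k\ne0:\ v|k|=k_1^2\}.$$
We call $B$ *waveless* if there is a flow past $B$ with $R=0$.

Let $K\subset\mathbb H$ be compact. We say that $\varphi$ is *wave-free* outside $K$ if it is harmonic in $\mathbb H\setminus K$, is smooth up to $F$, satisfies (2.2), and
$$\partial^\alpha\varphi=O(|X|^{-2-|\alpha|})\quad\text{as }|X|\to\infty,\ \text{ for all }\alpha.\tag{2.5}$$
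Krein's operator provides examples. For every compactly supported distribution $\sigma_0$ in $\mathbb H$,
$$(\partial_x^2+v\partial_z)\mathcal D\sigma_0\ \text{ is wave-free outside }\operatorname{supp}\sigma_0.\tag{2.6}$$
Indeed, $\mathcal D\sigma_0$ satisfies (2.5), and $(\partial_x^4-v^2\partial_z^2)\mathcal D\sigma_0$ is odd in $z$.

**Lemma 2.1.** *Let $\varphi$ be harmonic in $\mathbb H\setminus K$, and define $\sigma$ and $S$ as above, with $\chi=0$ near $K$. If $\varphi$ is wave-free, then (2.3) holds and $S=0$ on $\mathcal K$. The converse is true if $\int\sigma=0$.*

*Proof.* If $\varphi$ is wave-free, its trace $\varphi_0$ on $F$ belongs to every Sobolev space $H^j(\mathbb R^2)$. The bounded harmonic function $\chi\varphi-\mathcal D\sigma$ equals $\mathcal E\hat\varphi_0$. The Fourier transform of $\partial_z\mathcal D\sigma|_F$ is $-S$, so (2.2) reads
$$(v|k|-k_1^2)\hat\varphi_0=-vS .$$
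As $\hat\varphi_0\in L^2$, the continuous function $S$ must vanish on $\mathcal K$. As $\hat\varphi_0\in L^1$, (2.3) follows by dominated convergence.

Conversely, let $a=-vS/(v|k|-k_1^2)$. The gradient of the denominator has modulus at least $v$ on $\mathcal K$, and $S$ decays exponentially with all its derivatives. Near the origin, $\partial^\alpha S=O(|k|^{1-|\alpha|})$ because $\hat\sigma(0)=0$. Hence $a$ is smooth for $k\neq0$, and $|\partial^\alpha a|\le C_\alpha|k|^{-|\alpha|}e^{-c|k|}$. By (2.3), $\chi\varphi=\mathcal D\sigma+\mathcal Ea$, which gives (2.2). A dyadic decomposition in $k$ and integrations by parts give
$$|\partial^\alpha\mathcal Ea(X)|\le C\sum_{j\in\mathbb Z}2^{j(2+|\alpha|)}(1+2^j|X|)^{-3-|\alpha|}\le C|X|^{-2-|\alpha|}.\qquad\square$$

For a solution of (2.1), $\int\sigma=-\int_{\partial B}n_1=0$. Therefore *$B$ is waveless if and only if (2.1) has a wave-free solution.*

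Let $D\subset\Pi$ be a simply connected domain, which represents the constraints on beam and depth. The **optimization problem** $\mathcal P(v,V,D)$ is to minimize $R$ over the flows past bodies $B\subset\mathbb R\times D$ of volume $|B|=V$.

## 3. Resolution of the optimization problem

### 3.1. The main result

Let $\mathcal A(D)$ be the vector space of divergence-free fields $w\in L^2(\mathbb H)^3$ such that $w=\nabla\varphi$ outside some compact set $K\subset\mathbb R\times D$, with $\varphi$ wave-free outside $K$. We define
$$Q(w)=\int_{\mathbb H}|w|^2-\frac1v\int_Fw_1^2 .$$
Up to a factor, this is kinetic minus potential energy. The same difference explains the negative added masses of oscillating submerged bodies [14].

We fix an integer $r\ge2$. A *duct* is a body of class $C^r$ which is homeomorphic to a solid torus and symmetric with respect to the plane $x=0$.

**Theorem 3.1.** *For every $v>0$, the following assertions are equivalent.*

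1. *The cylinder $\mathbb R\times D$ contains a waveless body.*
2. *There is $w\in\mathcal A(D)$ with $Q(w)<0$.*
3. *Every compact subset of $\mathbb R\times D$ is contained in a waveless duct $B\subset\mathbb R\times D$.*
4. *For every $V>0$, there is a waveless duct $B\subset\mathbb R\times D$ of volume $V$.*

Clearly (3) and (4) each imply (1). We show below that (1) implies (2). Sections 4 and 5 show that (2) implies (3) and (4).

### 3.2. The volume of a waveless body

We begin with Krein's argument. If $\varphi$ is wave-free, the entire function
$$\mathcal S(\zeta_1,\zeta_2)=\hat\sigma(\zeta_1,\zeta_2,-i\zeta_1^2/v)$$
vanishes on $\mathcal K$ by Lemma 2.1. By analytic continuation from real $t$,
$$\mathcal S(v\cosh t,\ v\cosh t\sinh t)=0\qquad\text{for all }t\in\mathbb C.\tag{3.1}$$
Differentiating at $t=\pm i\pi/2$, we find $\pm i\,\partial_1\mathcal S(0)=\partial_2\mathcal S(0)$. Hence $\partial_1\mathcal S(0)=0$, that is,
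$$\int x\,\sigma=0.\tag{3.2}$$
In Michell's theory, (3.2) says that the volume is zero. Here it gives an identity of a classical type, relating dipole moment and energy (compare [20]).

**Proposition 3.2.** *If $\varphi$ is a wave-free solution of (2.1), then*
$$|B|=\frac1v\int_F\varphi_x^2-\int_W|\nabla\varphi|^2 .\tag{3.3}$$
*If moreover $B\subset\mathbb R\times D$, then $Q$ takes a negative value on $\mathcal A(D)$.*

*Proof.* Green's formula, with (2.1), (2.2) and (2.5), gives
$$\int x\sigma=\int_{\partial B}(x\,\partial_n\varphi-\varphi n_1)=-|B|-\int_{\partial B}\varphi n_1,\qquad \int_W|\nabla\varphi|^2=\int_{\partial B}\varphi n_1+\frac1v\int_F\varphi_x^2 .$$
Together with (3.2), this is (3.3).

Let $w=\nabla\varphi$ in $W$ and $w=-\mathbf e$ in $B$. Then $w\in\mathcal A(D)$ and $Q(w)=0$. If $Q$ were nonnegative, $w$ would be orthogonal to every smooth divergence-free field with compact support in $\mathbb R\times D$. It would then be curl-free, hence harmonic, in $\mathbb R\times D$. By analyticity it would equal $-\mathbf e$ in the whole cylinder, which contradicts $w\in L^2$. $\square$

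### 3.3. Wide sections

**Proposition 3.3.** *For every $v_0>0$ there is $\lambda>0$ with the following property. If $vd\le v_0$ and $D$ contains a horizontal segment of length $\lambda d$ at depth $d$, then $Q$ takes a negative value on $\mathcal A(D)$.*

*Proof.* By scaling, we may assume that $d=1$ and $v\le v_0$. Let $f\in C_c^\infty(\mathbb R^2)$ be real, and write $\kappa=|k|$, $m=k_1^2/v$ and $a=\kappa(m+\kappa)e^{-\kappa}\hat f$. We define $\varphi$ by its Fourier transform in $(x,y)$:
$$\hat\varphi=\begin{cases}a\,\big(\cosh\kappa z-\frac m\kappa\sinh\kappa z\big),&0\le z<1,\\[2pt] a\,\big(\frac m\kappa\cosh\kappa-\sinh\kappa\big)e^{-\kappa(z-1)},&z>1.\end{cases}$$
Then $\varphi$ is harmonic for $z\neq1$ and satisfies (2.2). Across $z=1$, the derivative $\varphi_z$ is continuous and $\hat\varphi$ jumps by $(m^2-\kappa^2)\hat f$. The jump of $\varphi$ is thus
$$[\varphi]=(v^{-2}\partial_x^4+\partial_x^2+\partial_y^2)f .$$
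It follows that $\varphi$ is harmonic outside $\operatorname{supp}f\times\{1\}$. Since $\varphi=\mathcal D(\Delta\varphi)+\mathcal Ea$, it satisfies (2.5), as in Lemma 2.1.

The field $w$ equal to $\nabla\varphi$ for $z\ne1$ is divergence-free in $\mathbb H$. Green's formula in the two layers gives
$$Q(w)=-\int_{z=1}[\varphi]\,\varphi_z=\frac1{4\pi^2}\int\kappa e^{-\kappa}\cosh\kappa\;(m+\kappa)^2\,(m-\kappa)(m-\kappa\tanh\kappa)\,|\hat f|^2dk .$$

Take $f(x,y)=f_0(\sqrt v\,x,y)$ and substitute $k_1=\sqrt v\,t$, so that $m=t^2$ and $\kappa=(vt^2+k_2^2)^{1/2}$. Up to a positive factor, $Q(w)$ becomes the integral $I(v,f_0)$ of the same weight against $|\hat f_0(t,k_2)|^2$. This integral is continuous in $v\in[0,v_0]$.

For each such $v$, the weight is negative on the nonempty symmetric open set $\{\kappa\tanh\kappa<t^2<\kappa\}$. So $I(v,f_0)<0$ for some real Schwartz function $f_0$, and by density for some $f_0\in C_c^\infty$. By compactness, finitely many functions $f_0$ suffice for all $v\in[0,v_0]$. We take $\lambda$ larger than the widths in $y$ of their supports, and we translate in $y$. $\square$

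Combined with Theorem 3.1, this yields:

**Corollary 3.4.** *For every speed, every volume $V>0$ and every $d>0$, there is a waveless duct of volume $V$ lying below the depth $d$. In particular, the minimum in $\mathcal P(v,V,\Pi)$ is zero and is attained.*

### 3.4. Narrow sections

For narrow bodies, Krein's conclusion survives.

**Theorem 3.5.** *If $D=\{|y|<z\}$, then $Q\ge0$ on $\mathcal A(D)$ for all $v>0$. Hence every flow past a body contained in this wedge has $R>0$.*

*Proof.* Let $w\in\mathcal A(D)$ have potential $\varphi$, and choose $\chi$ so that $\sigma$ is supported in $\mathbb R\times D$. The symbols of $\Delta$ and $\partial_x^2+v\partial_z$ are $p_1=-\zeta\cdot\zeta$ and $p_2=-\zeta_1^2+iv\zeta_3$. Modulo entire multiples of $p_2$, we have $\hat\sigma\equiv\mathcal S$ and $p_1\equiv\zeta_1^4/v^2-\zeta_1^2-\zeta_2^2$. The last polynomial is square-free, and $\mathcal S$ vanishes on all its complex zeros by (3.1), so it divides $\mathcal S$. Thus $\hat\sigma$ is a combination of $p_1$ and $p_2$ with entire coefficients.

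By the Ehrenpreis–Malgrange division theorem ([8, Theorem 7.6.11], with the Paley–Wiener–Schwartz theorem), the coefficients in such a combination can be taken to be Fourier transforms of distributions supported in the convex hull of $\operatorname{supp}\sigma$. Taking real parts, we get
$$\sigma=\Delta\sigma_1+(\partial_x^2+v\partial_z)\sigma_2,$$
with $\sigma_1,\sigma_2$ real and compactly supported in $\mathbb R\times D$. Let $h=\mathcal D\sigma_2$. The function $\chi\varphi-\sigma_1-(h_{xx}+vh_z)$ is wave-free and harmonic in all of $\mathbb H$, so it is zero by Lemma 2.1. Therefore $\varphi=h_{xx}+vh_z$ outside the wedge, where $h$ is harmonic.

Put $u=h_x$, and write $\simeq$ for equality after integration in $x$. Outside the wedge,
$$|\nabla h_z|^2-|\nabla h_y|^2=u_z^2-u_y^2-h_{xx}(h_{zz}-h_{yy})\simeq\tfrac12(\partial_z^2-\partial_y^2)u^2 .$$
Also $2\nabla h_{xx}\cdot\nabla h_z\simeq-\partial_z|\nabla u|^2$, and likewise with $y$ in place of $z$. Hence
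$$|\nabla\varphi|^2-|\nabla(h_{xx}-vh_y)|^2\simeq(\partial_y+\partial_z)\big[-v|\nabla u|^2+v^2u(u_z-u_y)\big].$$
We integrate along the half-lines of direction $(1,1)$ which fill the sector $0<z<y$. On $F$ we have $u=0$ and $\varphi_x=vu_z$, so
$$\int_{\{0<z<y\}}|\nabla\varphi|^2-\frac1v\int_{F\cap\{y>0\}}\varphi_x^2=\int_{\{0<z<y\}}|\nabla(h_{xx}-vh_y)|^2\ge0 .$$
Adding the corresponding inequality for $y<0$ gives $Q(w)\ge0$. The last assertion follows from Proposition 3.2. $\square$

After a translation in $y$, this applies to any body whose beam is less than twice the depth of its highest point.

## 4. An infinite duct with negative blockage

From now on we assume assertion (2) of Theorem 3.1. We fix $V>0$ and a compact set $B_0\subset\mathbb R\times D$, possibly empty. Parity always refers to $x$. A vector field is *symmetric* if its first component is even and the other two are odd, and *antisymmetric* in the opposite case.

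### 4.1. The outer flow

**Lemma 4.1.** *There is a symmetric $w^1\in\mathcal A(D)$ with $Q(w^1)<0$, whose potential $\varphi^1$ is odd and satisfies $\partial^\alpha\varphi^1=O(|X|^{-4-|\alpha|})$ for all $\alpha$.*

*Proof.* The form $Q$ is invariant under reflection and translation in $x$. The symmetric and antisymmetric parts of a field are therefore $Q$-orthogonal, so there is a field $w$ of one of these two types with $Q(w)<0$.

Consider $w(x+t,p)-w(x-t,p)$. As $t\to\infty$, the value of $Q$ on this field tends to $2Q(w)$, because translates tend weakly to zero in $L^2$. This operation exchanges the two types, and it improves the decay of the potential by one power. We apply it two or three times. $\square$

Since $D$ is simply connected, there are smooth Jordan domains $\Omega_0\Subset\Omega\Subset D$ and $X_1>0$ such that $(-X_1,X_1)\times\Omega_0$ contains $B_0$ and the compact set associated with $w^1$. Let $\Gamma=\partial\Omega$, and let $\mathcal N'\Subset\mathcal N\Subset D\setminus\overline{\Omega_0}$ be tubular neighbourhoods of $\Gamma$.

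For $\varepsilon\ge0$, an even integer $N\geq 2$ and $\ell\ge N^{1/4}$, we set $x_j=(2j-N-1)\ell$ and
$$w=\varepsilon\sum_{j=1}^Nw^1(x-x_j,p),\qquad\varphi=\varepsilon\sum_{j=1}^N\varphi^1(x-x_j,p),\qquad\psi_0^+=x+\varphi .$$
The field $w$ is symmetric. As in Lemma 4.1,
$$Q(w)\to N\varepsilon^2Q(w^1)\qquad\text{as }\ell\to\infty.\tag{4.1}$$

In $\mathbb R\times\mathcal N$ we have $|\nabla\varphi|\le C\varepsilon$. For small $\varepsilon$, the streamlines of $\psi_0^+$ there solve
$$\frac{dp}{dx}=\mathbf b(x,p):=\frac{\nabla'\varphi}{1+\varphi_x}.$$
For $p\in\mathcal N'$, let $\Theta_x(p)$ be the solution which tends to $p$ as $x\to-\infty$.

**Lemma 4.2.** *There are $\varepsilon_0>0$ and $C$, independent of $N$ and $\ell$, such that for $\varepsilon\le\varepsilon_0$ the map $\Theta$ is smooth on $\mathbb R\times\mathcal N'$, is even in $x$, and satisfies $\|\Theta-p\|_{C^3}\le C\varepsilon$. For fixed $N$ and $\ell$, $\Theta-p$ and all its derivatives are $O(|x|^{-4})$.*

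*Proof.* Suppose first that $\varphi$ has a single term, centred at $x_j$. Then $\mathbf b$ and its derivatives are $O(\varepsilon(1+|x-x_j|)^{-5})$. By Gronwall's lemma, all flow maps are $O(\varepsilon)$-close to the identity in $C^3$. Since $\mathbf b$ is odd about $x_j$, the streamlines are even about $x_j$. The flow map from $x_j-\ell$ to $x_j+\ell$ is thus exactly the identity.

On that interval, the other terms change $\mathbf b$ by $O(\varepsilon\ell^{-5})$ in $C^4$. So the true flow map across it is within $O(\varepsilon\ell^{-4})$ of the identity in $C^3$. The same bound holds on the two half-lines $|x|\ge N\ell$. Composing at most $N+2$ such maps produces an error $O(N\varepsilon\ell^{-4})=O(\varepsilon)$. In particular the streamlines stay in $\mathcal N$.

Derivatives in $x$ are estimated from the equation. Finally, the full field $\mathbf b$ is odd and is $O(|x|^{-5})$ with its derivatives, which gives the remaining assertions. $\square$

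We multiply $\Theta-p$ by a fixed cutoff which is supported in $\mathcal N'$ and equals $1$ near $\Gamma$. For small $\varepsilon_0$, this makes $\Theta_x$ a diffeomorphism of the plane which fixes $\overline{\Omega_0}$ pointwise. The tube
$$T^+=\{(x,\Theta_x(p)):x\in\mathbb R,\ p\in\Omega\}$$
contains the singularities of $\varphi$, and its wall is a stream surface of $\psi_0^+$.

### 4.2. The channel

We now choose a channel in $T^+$ which avoids $B_0$. Let $\vartheta_t:\overline\Omega\to\overline\Omega$, $0\le t\le1$, be a smooth family of embeddings with $\vartheta_0=\mathrm{id}$ and $\vartheta_1(\overline\Omega)\subset\Omega\setminus\overline{\Omega_0}$. One obtains it by identifying $\overline\Omega$ with a disc and contracting towards a point.

Let $\tau:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. If $B_0$ is empty, we take $\tau=0$ instead. For $X_0\ge2X_1$, we set
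$$\Xi_x=\Theta_x\circ\vartheta_{\tau(x/X_0)},\qquad T^-=\{(x,\Xi_x(p)):x\in\mathbb R,\ p\in\Omega\}.$$
Then $T^-\subset T^+$, the two tubes coincide for $|x|\ge X_0$, and $B_0\subset T^+\setminus\overline{T^-}$.

**Lemma 4.3.** *The following holds if $X_0$ is large and $\varepsilon_0$ is small, independently of $N$ and $\ell$. Let $\psi$ be harmonic in $T^-$, with bounded gradient, zero normal derivative, and positive flux through the cross-sections. Then $\psi_x>0$ in $\overline{T^-}$.*

*Proof.* Otherwise there are counterexamples $\psi_j$ with $X_0\to\infty$ and $\varepsilon\to0$. We normalize them by $\sup|\nabla\psi_j|=1$, and we may assume that their fluxes converge.

After any sequence of translations in $x$, the maps $\Xi$ are bounded in $C^3$, and a subsequence converges locally to some $\vartheta_t$. By the Schauder estimates, the translated gradients converge along a further subsequence, locally uniformly up to the wall. The limit is the bounded gradient of a harmonic function in a straight cylinder, with zero normal derivative. By separation of variables it equals $c\,\mathbf e$, where $c\,|\vartheta_t(\Omega)|$ is the limiting flux.

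Centring the translations at points where $|\nabla\psi_j|\ge\frac12$ shows that the limiting flux is positive. Centring them at points where $\partial_x\psi_j\le0$ shows that it is not. $\square$

We fix such $X_0$ and $\varepsilon_0$, and we also require $\ell\ge X_0+X_1+1$.

### 4.3. Computation of the blockage

**Proposition 4.4.** *There are $\beta\in\mathbb R$ and an odd harmonic function $\psi_0^-\in C^\infty(\overline{T^-})$, with zero normal derivative and $\inf\partial_x\psi_0^->0$, such that*
$$\psi_0^-=\psi_0^+\mp\beta+O(e^{-c|x|})\qquad\text{as }x\to\pm\infty,\tag{4.2}$$
*with all derivatives. Moreover,*
$$2|\Omega|\beta\ge-Q(w)-C_1,\tag{4.3}$$
*where $C_1$ does not depend on $\varepsilon\le\varepsilon_0$, $N$ or $\ell$. For fixed $N$ and $\ell$, both $\beta$ and $\psi_0^-(x,\Xi_x(p))\in C^\infty_{\rm loc}$ are continuous in $\varepsilon$, and (4.2) is uniform in $\varepsilon$.*

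*Proof.* The field $\mathbf e+w$ is divergence-free and tangent to $\partial T^+$. Its flux through the sections of $T^+$ is therefore constant, and equal to its limit $|\Omega|$.

We define a trial field $J$ in $T^-$. For $|x|>X_0$, let $J=\mathbf e+w$. For $|x|<X_0$, let $J$ be the harmonic gradient which is tangent to the wall and has the normal component of $\mathbf e+w$ on the two ends. Then $J$ is symmetric and divergence-free. The central region is uniformly bi-Lipschitz to a fixed one, and the data on its ends are uniformly bounded. Hence
$$\int_{T^-\cap\{|x|<X_0\}}|J-\mathbf e|^2+|T^+\setminus T^-|\le C_1.\tag{4.4}$$

Let $\chi_0(x)$ be an even cutoff, equal to $0$ for $|x|\le N\ell$ and to $1$ for $|x|\ge N\ell+1$. The field $\nabla(x+\chi_0\varphi)-J$ has bounded support. By the Lax–Milgram lemma, there is a unique odd $u$ with $\nabla u\in L^2(T^-)$ such that $\psi_0^-=x+\chi_0\varphi+u$ satisfies
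$$\int_{T^-}(\nabla\psi_0^--J)\cdot\nabla f=0\qquad\text{whenever }\nabla f\in L^2(T^-).\tag{4.5}$$
(For even $f$ this holds by parity.) Thus $\psi_0^-$ is harmonic and smooth up to the wall, with zero normal derivative. Taking $f=f(x)$ shows that its flux is $|\Omega|$.

For large $x$, the function $u$ is harmonic, with zero normal derivative and zero flux. Let $I(t)=\int_{x>t}|\nabla u|^2$, and let $\bar u(t)$ be the mean of $u$ on the section $x=t$. The Poincaré inequality on the sections gives
$$I(t)=-\int_{x=t}(u-\bar u)u_x\le-CI'(t).$$
So $I$ decays exponentially. Elliptic estimates then give (4.2), with $\beta=-\lim_{x\to+\infty}u$. Lemma 4.3 and (4.2) give $\inf\partial_x\psi_0^->0$.

When (4.5) is transported to $\mathbb R\times\Omega$, its coefficients are continuous in $\varepsilon$ in $L^\infty$ and in $C^\infty_{\rm loc}$, and its data are continuous in $L^2$. The exponential decay is uniform in $\varepsilon$, so the continuity assertions follow.

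It remains to prove (4.3). Let
$$\tilde w=\nabla\psi_0^--\mathbf e\ \text{ in }T^-,\qquad \tilde w=-\mathbf e\ \text{ in }T^+\setminus T^-,\qquad\tilde w=\nabla\varphi\ \text{ in }\mathbb H\setminus T^+ .$$
Taking $f=\psi_0^--x$ in (4.5) gives $\|\tilde w\|_{L^2(T^-)}\le\|J-\mathbf e\|_{L^2(T^-)}$. With $Q(\tilde w)$ defined by the same formula as before, (4.4) yields $Q(\tilde w)\le Q(w)+C_1$.

The field $\tilde w$ is divergence-free and $O(|X|^{-5})$, so
$$\int_{\mathbb H}\tilde w\cdot\mathbf e=-\int_Fx\varphi_z=-\frac1v\int_Fx\varphi_{xx}=0 .$$
Consequently, by Green's formula and (4.2),
$$\int_{\mathbb H}|\tilde w|^2=\int_{T^-}\nabla\psi_0^-\cdot\nabla(\psi_0^--x)+\int_{\mathbb H\setminus T^+}\nabla\psi_0^+\cdot\nabla\varphi=-2|\Omega|\beta+\frac1v\int_F\varphi_x^2 .$$
Thus $Q(\tilde w)=-2|\Omega|\beta$, and (4.3) follows. $\square$

By (4.1) and (4.3), we can now fix $N$, and then $\ell$, so large that
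$$2|\Omega|\,\beta(\varepsilon_0)>V.\tag{4.6}$$
For assertion (3) we only use $\varepsilon=\varepsilon_0$. For assertion (4) we take $B_0$ empty, so that $\beta(0)=0$. By continuity there is then $\varepsilon_1\in(0,\varepsilon_0)$ such that
$$2|\Omega|\,\beta(\varepsilon_1)=V/2\quad\text{and}\quad\beta>0\ \text{ on }[\varepsilon_1,\varepsilon_0].\tag{4.7}$$

## 5. A duct of finite length

We shall give the wall a small additional thickness, of order $\delta$. This speeds up the inner flow by the factor $1+\delta$, so that the inner and outer potentials meet near $x=\pm L$, where
$$L=(1+\delta)\beta/\delta .$$
The duct will end there. In this section, constants may depend on the infinite duct but not on $\delta$. In the case (4.7), they are uniform in $\varepsilon\in[\varepsilon_1,\varepsilon_0]$.

### 5.1. Wave-free discs

Let $M=\partial_y^2+\partial_z^2-v\partial_z$. For a smooth Jordan domain $O\Subset\Pi$ and $q\in C^\infty(\overline O)$, let $c$ solve
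$$Mc=q\ \text{ in }O,\qquad c=0\ \text{ on }\partial O,$$
and extend $c$ by zero. With $\boldsymbol\delta$ denoting Dirac measures, we set
$$h=\mathcal D\big(c(p)\boldsymbol\delta(x)\big),\qquad P[O,q]=Mh .$$
Off the disc $\{0\}\times\overline O$ we have $P=-(\partial_x^2+v\partial_z)h$, so $P$ is wave-free by (2.6). In $\mathbb H$,
$$\Delta P=\big(q\,\mathbf 1_O-\partial_nc\;\boldsymbol\delta_{\partial O}\big)\,\boldsymbol\delta(x).\tag{5.1}$$
In other words, the waves made by any source on a transverse disc are cancelled by a source on its rim.

By the maximum principle, $|c|\le z\|q\|_\infty/v$. Interior estimates for $h$, and the decay $h=O(|X|^{-2})$, then give
$$\|h\|_\infty\le C\|q\|_\infty,\qquad|\nabla P|+|\nabla^2P|\le C\|q\|_\infty\operatorname{dist}(X,\{0\}\times O)^{-4}.\tag{5.2}$$
Here and in the next lemma, the constants are uniform along any family of curves $\partial O$ converging smoothly to $\Gamma$.

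The mouths of the duct are modelled on $G=P[O,-1]$. In this case $\omega:=-\partial_nc$ is smooth, and it is positive by Hopf's lemma. Integrating $Mc=-1$ gives $\int_{\partial O}\omega=|O|$. By (5.1),
$$G+\max(x,0)\ \text{ is harmonic across the open disc }\{0\}\times O.\tag{5.3}$$

Near $\partial O$ we write $p=\gamma(s)+\nu n(s)$, where $\gamma$ parametrizes $\partial O$ and $n$ is its outer normal. Let $\varrho=(x^2+\nu^2)^{1/2}$. We write $f=O_*(\varrho^{-a})$ if, off the disc and for small $\varrho$,
$$|\partial_s^j\partial_{x,\nu}^\alpha f|\le C_{j,\alpha}\,\varrho^{-a-|\alpha|}\qquad\text{for all }j,\alpha .$$

**Lemma 5.1.** *We have*
$$\nabla G=\frac{\omega(s)}{2\pi}\,\frac{x\mathbf e+\nu n(s)}{\varrho^2}+O_*(\varrho^{-1/2}).$$

*Proof.* Let $\Lambda_m$ be the Newtonian potential of a smooth density $m$ on the rim. For small $t$, the squared distance from $X$ to the point of the rim with parameter $s+t$ is $\varrho^2+t^2b(s,t,\nu)$, where $b$ is smooth and $b(s,0,0)=|\gamma'(s)|^2$. Up to a smooth function,
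$$\Lambda_m=-\frac1{4\pi}\int_{-t_0}^{t_0}\frac{(m|\gamma'|)(s+t)}{(\varrho^2+t^2b(s,t,\nu))^{1/2}}\,dt .$$
If we freeze the numerator and $b$ at $t=\nu=0$, we obtain $\frac{m(s)}{2\pi}\log\varrho$ plus a smooth function. The derivative $\partial_s^j\partial^\alpha_{x,\nu}$ of the difference of the two integrands is $O((\varrho+|t|)^{-|\alpha|})$. Integrating in $t$, we get
$$\Lambda_m=O_*(\varrho^{-1/2}),\qquad\nabla\Lambda_m=\frac{m(s)}{2\pi}\frac{x\mathbf e+\nu n}{\varrho^2}+O_*(\varrho^{-1/2}).\tag{5.4}$$

By (5.1), $G$ is the sum of $\Lambda_\omega$, of the Newtonian potential $Y$ of $-\mathbf 1_O\boldsymbol\delta(x)$, and of a smooth image term. Componentwise, $\nabla'Y=\Lambda_n=O_*(\varrho^{-1/2})$.

It remains to treat $Y_x$, which is bounded by $\frac12$. Off the disc, $\nabla'Y_x=\partial_x\Lambda_n$ and $Y_{xx}=-\nabla'\cdot\Lambda_n$ are $O_*(\varrho^{-1})$. By (5.4), the leading term of $\partial_x\Lambda_n$ is parallel to $n(s)$, so $\partial_sY_x=O_*(\varrho^{-1/2})$. Hence $Y_x=O_*(\varrho^{-1/2})$. $\square$

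The field $\nabla G$ deflects the streamlines which leave the rim. We measure this deflection by
$$A(t,s)=\int_0^t\partial_\nu G(x,\gamma(s))\,dx,\qquad0\le t\le\infty .$$
By Lemma 5.1 and (5.2), the integrand and its $s$-derivatives are $O(j(x))$, where $j(x)=x^{-1/2}(1+x)^{-3}$. So $A$ and its $s$-derivatives are bounded.

Let $A_\infty(s)$ be the value of $A(\infty,s)$ for $O=\Omega$. To compensate for the deflection, we take as mouth the domain $\Omega^\delta$ bounded by
$$\gamma^\delta(s)=\gamma(s)-\delta A_\infty(s)\,n(s),$$
where $\gamma$ parametrizes $\Gamma$. From now on $G$, $A$ and the coordinates $(s,\nu)$ refer to $\Omega^\delta$, while $\omega$ and $A_\infty$ refer to $\Omega$.

As $\delta\to0$, the Schauder estimates show that the rim density of $\Omega^\delta$ tends to $\omega$ in $C^\infty$, and that $c$ converges uniformly. By dominated convergence,
$$A(t,s)\to A_\infty(s)\quad\text{uniformly in }s,\ \text{ as }\delta\to0\text{ and }t\to\infty.\tag{5.5}$$

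### 5.2. The exact potentials

In $T^+\cap\{x\le-L/4\}$, consider the harmonic function
$$u_\delta=(1+\delta)\psi_0^--\psi_0^+-\delta(x+L)=\delta\varphi+(1+\delta)(\psi_0^--\psi_0^+-\beta).$$
By Lemma 4.1 and (4.2), it is $O(\delta^5)$ in $C^1$. We remove this small mismatch with a second disc. Let $O_\delta$ be the section of $T^+$ at $x=-L/2$, and let $q_0$ and $q_1$ be the values of $u_\delta$ and $\partial_xu_\delta$ on it. Set
$$Z(x,p)=-\big(P[O_\delta,q_1]+\partial_xP[O_\delta,q_0]\big)(x+L/2,\,p).$$
By (5.1),
$$Z+\mathbf 1_{\{x>-L/2\}}u_\delta\ \text{ is harmonic across the open disc }\{-L/2\}\times O_\delta.\tag{5.6}$$

Let $\Phi_0=\delta G(x+L,p)+Z$ and $\Phi(x,p)=\Phi_0(x,p)-\Phi_0(-x,p)$. We define two odd functions:
$$\psi^+=\psi_0^++\Phi,\qquad\psi^-=\begin{cases}\psi^++\delta(x+L)&\text{for }-L<x<-L/2,\\(1+\delta)\psi_0^-+\Phi&\text{in }T^-\cap\{|x|<L/2\},\\\psi^++\delta(x-L)&\text{for }L/2<x<L.\end{cases}$$
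They have the following exact properties.

- The function $\psi^+-x$ is wave-free outside the singular set of $\varphi$ and the four closed discs.
- By (5.6), $\psi^-$ is harmonic across the open discs at $x=\pm L/2$.
- By (5.3), $\psi^-$ is the harmonic continuation of $\psi^+$ from $|x|>L$ through the open discs at $x=\pm L$.

We need two estimates. For $x\le-3L/4$, (5.2) and Lemma 4.1 give
$$\nabla\psi^+=\mathbf e+\delta\nabla G(x+L,p)+O(\delta^5),\tag{5.7}$$
and all derivatives of the remainder are also $O(\delta^5)$.

Next, fix $c_0>0$. Consider points with $-3L/4\le x\le0$ which lie outside $T^+$ (for $\psi^+$) or inside $T^-$ (for $\psi^-$), at distance at least $c_0\delta$ from the corresponding wall. At such points,
$$|\nabla\psi^+-\nabla\psi_0^+|,\ \ |\nabla\psi^--(1+\delta)\nabla\psi_0^-|\ \le\ E(x):=C(c_0)\,\delta^5\big(1+(\delta+|x+L/2|)^{-4}\big).\tag{5.8}$$
This follows from (5.2) and the bound on $u_\delta$, except for $\psi^-$ when $|x+L/2|\le\delta$. There the harmonic function in (5.6) equals its convolution with a radial mollifier of radius $c_0\delta/2$. Since $Z$ is a sum of derivatives of order at most three of functions which are $O(\delta^5)$, the gradient of this convolution is $O(\delta^5\delta^{-4})$, as required. We note that
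$$\sup E=O(\delta),\qquad\int_{-3L/4}^0E\,dx=O(\delta^2).\tag{5.9}$$

### 5.3. The closed stream surface

**Proposition 5.2.** *For small $\delta$, there is a waveless duct $B\subset\mathbb R\times D$ which contains $B_0$. If $B_0$ is empty, then $|B|\to2|\Omega|\beta$ as $\delta\to0$.*

*Proof.* We follow a stream surface from the front mouth to the plane $x=0$. Let $\xi_0$ be a large number. The constants in $O(1/\xi_0)$ do not depend on $\xi_0$, and $o(1)$ refers to $\delta\to0$ with $\xi_0$ fixed.

*Step 1: the lip.* Put $(\xi,\eta)=(x+L,\nu)/\delta$. We use $\psi^-$ in the quadrant $\{\xi>0,\ \eta<0\}$ and $\psi^+$ elsewhere. This defines a smooth velocity field off the slit $\{\xi\ge0,\ \eta=0\}$. Rescale time by $\delta$. By Lemma 5.1 and (5.7), the field converges on compact sets, with all derivatives in $(\xi,\eta,s)$, to
$$\dot\xi=1+\frac{\omega(s)}{2\pi}\frac{\xi}{\xi^2+\eta^2},\qquad\dot\eta=\frac{\omega(s)}{2\pi}\frac{\eta}{\xi^2+\eta^2},\qquad\dot s=0 .$$

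For each $s$, this is the plane flow past Rankine's half-body. It has a saddle at $(-\omega/2\pi,0)$, with eigenvalues $\pm2\pi/\omega$. The unstable curve of the saddle is
$$\eta=\frac{\omega}{2\pi}\big(\pi-\arg(\xi+i\eta)\big),\qquad0<\arg<2\pi,\quad \eta\neq0,$$
completed by the saddle itself. It surrounds the slit, and its two branches cross $\xi=\xi_0$ transversally at $\eta=\pm\omega/2+O(1/\xi_0)$.

We use the persistence theorem for normally hyperbolic manifolds ([5], [7, Theorem 4.1]) in the following form. Suppose that a smooth field in dimension three has a circle of equilibria, each with one positive and one negative eigenvalue. Then every sufficiently $C^r$-close smooth field has an invariant circle nearby, with a local unstable manifold of class $C^r$. This manifold is $C^1$-close to the unperturbed one, and it depends continuously on the field.

We extend this local manifold by the flow for a bounded time. For small $\delta$ we obtain a $C^r$ stream surface which is $C^1$-close to the family of Rankine curves in $\{\xi\le\xi_0\}$. It ends in two closed curves in $\{\xi=\xi_0\}$, which are graphs
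$$\nu=\delta\big(\pm\tfrac12\omega(s)+O(1/\xi_0)+o(1)\big).\tag{5.10}$$
Together with the plane annulus between these curves, it bounds a solid ring, which we call the *lip*. The lip contains the rim and the part of the slit where $\xi\le\xi_0$.

*Step 2: from the lip to $x=-3L/4$.* We transport the two curves by the flows of $\psi^+$ and $\psi^-$ respectively, using $t=x+L\in[\xi_0\delta,L/4]$ as time. Fix $C_2>1+\sup\omega+\sup|A|$, independent of $\delta$. As long as $|\nu|\le C_2\delta$, Lemma 5.1 and (5.2) give
$$|\nabla G|\le C/t,\qquad|\partial_\nu^2G|\le C/t^2,\qquad|\partial_sG|\le Cj(t).$$
By (5.7), it follows that
$$\partial_x\psi^\pm=1+O(\delta+\delta/t),\qquad\partial_\nu\psi^\pm=\delta\,\partial_tA(t,s)+O(\delta^2/t^2+\delta^5),\qquad\partial_s\psi^\pm=O(\delta j(t)+\delta^5).$$
For large $\xi_0$ we have $\partial_x\psi^\pm\ge\frac12$. Along a streamline, $s$ therefore changes by $O(\delta)$, and
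$$\frac d{dt}\big(\nu-\delta A(t,s)\big)=O\big(\delta^2t^{-2}+\delta^2(1+t^{-1})j(t)+\delta^5\big).$$
The integral of the right-hand side is $O(\delta/\xi_0)+O(\delta^{3/2})$. Since $A(\xi_0\delta,s)=o(1)$, (5.10) propagates as
$$\nu-\delta A(t,s)=\delta\big(\pm\tfrac12\omega(s)+O(1/\xi_0)+o(1)\big).\tag{5.11}$$

We take $\xi_0$ large, and then $\delta$ small, so that the error in the parenthesis is less than $\frac14\min\omega$. The bound $|\nu|\le C_2\delta$ is then preserved up to $t=L/4$. The two curves stay on opposite sides of the curve $\nu=\delta A(t,s)$.

Let $d^\pm$ be the signed distance to $\partial T^\pm$, measured within the cross-section and positive outside. In the present range, both walls are within $O(\delta^4)$ of $\mathbb R\times\Gamma$. By the choice of $\Omega^\delta$, we thus have $d^\pm=\nu-\delta A_\infty(s)+O(\delta^2)$. By (5.5) and (5.11), the two curves satisfy
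$$d^\pm=\delta\big(\pm\tfrac12\omega(s)+O(1/\xi_0)+o(1)\big)\qquad\text{for }\delta^{-1/2}\le t\le L/4.\tag{5.12}$$

*Step 3: from $x=-3L/4$ to $x=0$.* Let $\mathbf b^\pm=\nabla'\psi_0^\pm/\partial_x\psi_0^\pm$. The denominators are bounded below near the walls. The function $(\partial_x+\mathbf b^\pm\cdot\nabla')d^\pm$ vanishes on $\partial T^\pm$, because this wall is a stream surface of $\psi_0^\pm$. Its gradient in $p$ is $O((1+|x|)^{-4})$, by Lemma 4.2 and (4.2). As long as (5.8) applies, the streamlines of $\psi^\pm$ therefore satisfy
$$\Big|\frac{d}{dx}d^\pm\Big|\le C(1+|x|)^{-4}|d^\pm|+CE(x).\tag{5.13}$$
By (5.9), (5.12) and Gronwall's lemma,
$$c_1\delta\le\pm d^\pm\le C\delta$$
for small $\delta$, where $c_1>0$ does not depend on $c_0$. We choose $c_0$ small compared with $c_1$. Then (5.8) remains applicable, and these bounds hold up to $x=0$.

*Step 4: the body.* For $-L+\xi_0\delta\le x\le0$, we have obtained two $C^r$ Jordan curves $\Gamma_x^\pm$, as images of the curves (5.10) under flow maps. Each lies in a thin annulus and, by continuity, winds once around it. By Steps 2 and 3, $\Gamma_x^-$ lies strictly inside $\Gamma_x^+$. For $x\ge-3L/4$, the curve $\Gamma_x^+$ surrounds the section of $\overline{T^+}$, and $\Gamma^-_x$ lies in the section of $T^-$.

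Since $\psi^\pm$ are odd, a streamline which crosses $x=0$ continues as its own mirror image. Our surface and its mirror image therefore form a closed embedded $C^r$ stream surface. It bounds the union $B$ of the two lips and of the closed annuli between $\Gamma_x^-$ and $\Gamma_x^+$. This set is a duct. It contains $B_0\subset T^+\setminus T^-$, and it lies in $\mathbb R\times D$ for small $\delta$.

The water $W=\mathbb H\setminus B$ consists of the channel enclosed by the wall for $|x|<L$, of the outer region, and of the two openings between them. The openings lie in the open discs at $x=\pm L$. Let $\psi=\psi^-$ in the channel and $\psi=\psi^+$ in the outer region.

The four rims are interior to $B$. The singular set of $\varphi$ and the discs at $x=\pm L/2$ lie in $\overline{T^+}$, away from the outer region. By Section 5.2, $\psi$ is thus single-valued, harmonic in $W$ and smooth up to $\partial B$. Moreover $\partial_n\psi=0$ on $\partial B$, and $\psi-x$ is wave-free. By Lemma 2.1, $B$ is waveless.

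*Step 5: the volume.* Let $B_0$ be empty, so that $T^-=T^+$. Every section of $B$ then has area $O(\delta)$. Between $x=-3L/4$ and $x=-\xi_0$, a streamline moves transversally by $O(\xi_0^{-4})+o(1)$. By (5.13), $d^\pm$ changes there by $O(\delta\xi_0^{-3})+O(\delta^2)$.

So (5.12) holds for all $x$ in $[-L+\delta^{-1/2},-\xi_0]$. Since $\int_\Gamma\omega=|\Omega|$, these sections have area $\delta(|\Omega|+O(1/\xi_0)+o(1))$. As $\delta L\to\beta$, we obtain
$$|B|=2|\Omega|\beta+O(1/\xi_0)+o(1).$$
The surface does not depend on $\xi_0$, which can be taken arbitrarily large. The proof is complete. $\square$

*End of the proof of Theorem 3.1.* Proposition 5.2 with $\varepsilon=\varepsilon_0$ gives assertion (3).

For assertion (4), we apply it with $B_0$ empty and $\varepsilon\in[\varepsilon_1,\varepsilon_0]$. The estimates are uniform, so one value of $\delta$ serves for all these $\varepsilon$. By (4.6) and (4.7), if $\delta$ is small then $|B|<V$ at $\varepsilon_1$ and $|B|>V$ at $\varepsilon_0$.

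For this fixed $\delta$, Proposition 4.4 shows that $L$ is continuous in $\varepsilon$, and so are the potentials $\psi^\pm$ and their derivatives near $\partial B$. The unstable manifold of Step 1 and its continuation by the flow then vary continuously, and so does $|B|$. Hence $|B|=V$ for some $\varepsilon$. $\square$

**Remark 5.3.** On $F$ we have $|\nabla(\psi-x)|\le C\varepsilon_0+O(\delta)$, with $C$ independent of $N$ and $\ell$. Since $\varepsilon_0$ can be decreased at will, the disturbance of the free surface can be made uniformly as small as we wish, whatever the cargo.

**Remark 5.4.** For a general submerged body, the Neumann–Kelvin flow is known to be unique only outside an exceptional set of speeds, which depends on the body (see [12]). We have constructed a flow of zero resistance past $B$, but we have not proved that $v$ lies outside the exceptional set of $B$. Theorem 3.5 applies to every flow, unique or not.

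## 6. Conclusion and perspectives

In thin-ship theory, the absence of waves forces the volume to vanish. With the exact condition on the hull, it forces instead the identity (3.3), in which the volume is paid for by an excess of potential over kinetic energy. We have shown that this is the only obstruction when the length is free. As soon as a frontal section allows such an excess, it allows waveless bodies of every volume. For $vd$ bounded, the beam needed at depth $d$ is of the order of $d$, by Proposition 3.3 and Theorem 3.5.

Our ducts are long and have a large wetted area, so they need not be good candidates once a viscous term is added as in [4]. We do not know whether a waveless body can be simply connected, or how short it can be. Finally, the negative blockage is quadratic in the amplitude of the corrugation, and so are the terms neglected in (2.2). The problem with the exact free-surface condition is therefore a separate question, on which we make no claim.
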